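# Hidden Edges in Triangle-Faithful Causal Directed Acyclic Graphs: A Disproof of the Spirtes–Zhang Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangle-faithfulness is one of the weakest assumptions under which a causal directed acyclic graph (DAG) can be learned from conditional independence. Spirtes and Zhang (Statistical Science, 2014) conjectured that, under this assumption and minimality, a single Markov pattern on the learned skeleton confirms all learned nonadjacencies. This paper disproves the conjecture with four binary variables of strictly positive distribution and with five Gaussian variables. Both sizes are the smallest possible, and the number of missed edges can be quadratic in the number of variables. The skeletons on which the conjecture holds are determined exactly, and a sound replacement is given for positive distributions. Deciding which nonadjacencies the assumptions entail is shown to be coNP-hard.

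## 1 Introduction

Constraint-based causal discovery removes an edge when its ends are independent given some set of variables (Pearl, 1988; Spirtes et al., 2000). The usual justification is faithfulness. It can fail through cancellation, parity-like interaction or determinism, and near failures prevent uniformly consistent inference (Robins et al., 2003).

Several weaker assumptions have been studied (Ramsey et al., 2006; Raskutti and Uhler, 2018; Marx et al., 2021; Lam, 2023). Zhang and Spirtes (2008) introduced triangle-faithfulness and proved that, under it and minimality, every remaining violation of faithfulness is detectable. Spirtes and Zhang (2014) built the Very Conservative SGS (VCSGS) algorithm on these assumptions. Its last step, V5, confirms the learned nonadjacencies when *every* pattern compatible with the earlier steps is Markov to the distribution.

Spirtes and Zhang conjectured that *one* Markov pattern is enough, and called the modified step V5\*. They noted that this would give a necessary and sufficient test of adjacency-faithfulness. They also recorded a stronger conjecture, due to a referee, that no Markov DAG has fewer adjacencies than a minimal triangle-faithful one. Zhang (2013) had proved that no Markov DAG entails a strictly larger set of independences. An arXiv version of Raskutti and Uhler (2018, Theorem 2.7) states the conclusion about edge counts under an additional single-path assumption, which is discussed after Example 2. The later nonparametric version of VCSGS retains V5 (Wang and Spirtes, 2021), and no proof or refutation of the soundness of V5\* appears to have been published.

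This paper refutes both conjectures and determines how much of them survives. The smallest counterexample has two minimal triangle-faithful DAGs, only one of which is adjacency-faithful. Hence no observational test can decide adjacency-faithfulness under these assumptions.

The definitions, basic lemmas and two soundness theorems are in §2. The smallest counterexamples are constructed in §3. The general results on the number of missed edges, the safe skeletons and computational hardness are proved in §4, and §5 concludes.

## 2 The triangle-faithful causal DAG

Let $P$ be the distribution of a finite set $V$ of random variables, either finite-valued or nondegenerate Gaussian. It is called *positive* if it is Gaussian or has a strictly positive mass function. A set $S\subseteq V\setminus\{X,Y\}$ is a *separator* of $X,Y$ if $X\perp Y\mid S$. The set of all such statements is $\mathscr I(P)$. The *learned skeleton* $\Gamma(P)$ is the undirected graph joining the pairs that have no separator.

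A DAG $G$ is *Markov* to $P$ if $P$ factorises according to $G$. Equivalently, in a topological order, each vertex $Y$ is independent of its other predecessors given its parents $pa_G(Y)$. This is also equivalent to every d-separation being an independence (Lauritzen, 1996). The children of $Y$ are denoted by $ch_G(Y)$.

Call $G$ *admissible* for $P$ if it is Markov to $P$ and satisfies the following two conditions.

- **Minimality.** No DAG obtained from $G$ by deleting edges is Markov to $P$.
- **Triangle-faithfulness (T).** If $X,Y,Z$ are pairwise adjacent in $G$ and $S$ is a separator of $X,Y$, then $Z\in S$ exactly when $Z$ is not a common child of $X$ and $Y$.

An edge of $G$ that is absent from $\Gamma(P)$ is *hidden*. Adjacency-faithfulness means that there is no hidden edge.

Steps V1 and V2 of VCSGS compute $\Gamma(P)$. Step V3 examines each unshielded triple $X-Z-Y$, that is, each such path with $X,Y$ nonadjacent. The triple is marked as a collider if no separator of $X,Y$ contains $Z$, as a noncollider if all do, and as ambiguous otherwise. Step V4 propagates orientations forced by these marks and acyclicity. Each consistent resolution of the ambiguous triples gives a *pattern*, which represents a Markov equivalence class. Step V5\* declares all pairs nonadjacent in $\Gamma(P)$ to be definitely nonadjacent if at least one of these patterns is Markov to $P$.

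**Conjecture 1** (Spirtes and Zhang, 2014). *V5\* is sound: whenever its condition holds, no admissible DAG has a hidden edge.*

**Conjecture 2** (recorded in the same paper). *If $G$ is admissible for $P$, no DAG with strictly fewer adjacencies is Markov to $P$.*

The examples below refute Conjecture 2 whether "fewer" refers to number or to inclusion. Call a Markov DAG with skeleton $\Gamma(P)$ a *witness*.

**Lemma 1.** *Let $G$ be Markov to $P$.*

1. *If $X,Y$ are nonadjacent in $G$, they have a separator that contains a common neighbour exactly when that neighbour is not a common child. Hence $\Gamma(P)$ is contained in the skeleton of $G$.*
2. *$G$ is minimal if and only if $X\not\perp Y\mid pa_G(Y)\setminus\{X\}$ for every hidden edge $X\to Y$.*
3. *Condition (T) needs to be checked only when the edge between $X$ and $Y$ is hidden.*

*In particular, every witness is admissible.*

*Proof.* (1) Let $Y$ be the later vertex in a topological order, and take $pa_G(Y)$. A common neighbour outside this set comes after both vertices, so it is a common child.

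(2) Deleting $X\to Y$ preserves the factorisation exactly when $X\perp Y\mid pa_G(Y)\setminus\{X\}$, and this is possible only for a hidden edge. Single deletions suffice, since an acyclic supergraph of a Markov DAG is Markov.

(3) The ends of any other edge have no separator. ∎

**Lemma 2.**

1. *The condition of V5\* holds if and only if $P$ has a witness.*
2. *Let $G$ be admissible with a hidden edge between $X$ and $Y$, and let $H$ be a witness. A common neighbour of $X,Y$ in $\Gamma(P)$ is a common child in $G$ if and only if it is one in $H$.*

*Proof.* (1) Any DAG in a Markov pattern with skeleton $\Gamma(P)$ is a witness. Conversely, a witness $H$ agrees with every collider and noncollider mark by Lemma 1(1), and therefore with V4. Resolving the ambiguous triples as in $H$ gives the pattern of $H$ (Verma and Pearl, 1990).

(2) Take the separator that Lemma 1(1) supplies for $H$, and apply (T) in $G$. ∎

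Let $P_1,\dots,P_k$ be finite-valued distributions on sets $V_1,\dots,V_k$ covering $V$. Their *product* is obtained by sampling them independently and giving each vertex the tuple of its values in the factors that contain it. A product of positive factors is positive.

**Lemma 3.** *Under the product $P$, disjoint sets satisfy $I\perp J\mid S$ if and only if $I\cap V_i\perp J\cap V_i\mid S\cap V_i$ under every $P_i$. A DAG $G$ is Markov to $P$ if and only if each induced subgraph $G[V_i]$ is Markov to $P_i$.*

*Proof.* Conditional mutual information under $P$ is the sum of the nonnegative conditional mutual informations under the factors. This gives the first claim. The second follows by applying it to the ordered Markov property of $G$. ∎

The next two theorems give conditions under which nonadjacency can be trusted. For linear Gaussian models, the first assertion of Theorem 1 is due to Ng et al. (2021). The *moral graph* of a DAG joins the pairs that are adjacent or have a common child.

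**Theorem 1.** *Let $P$ be positive and $G$ admissible.*

1. *Vertices adjacent in $G$ are dependent given all other vertices. Hence the skeleton of $G$ lies in the moral graph of every Markov DAG.*
2. *If $H$ is a witness, the ends of each hidden edge of $G$ have a child common to both of them in both $G$ and $H$, and V3 marks the resulting triple as a collider.*

*Consequently, the following step is sound for positive distributions.*

> **V5†.** If some pattern is Markov, confirm every learned nonadjacency except those between the ends of a triple marked as a collider in V3.

*Proof.* (1) Suppose $X\to Y$ in $G$ and $X\perp Y\mid V\setminus\{X,Y\}$. By (T), the pair has no common child. Thus every factor in the factorisation along $G$, except that of $Y$, omits $X$ or omits $Y$. By the assumed independence, the joint density is also a product of a function omitting $X$ and a function omitting $Y$. Divide by the other factors, which are positive, and fix the variables outside $\{Y\}\cup pa_G(Y)$. This gives
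$$p(y\mid x,z)=f(x,z)\,h(y,z),$$
where $z$ is the value of $pa_G(Y)\setminus\{X\}$. Summing or integrating over $y$ shows that $f$ does not depend on $x$, contrary to minimality. The second assertion follows because a pair nonadjacent in the moral graph of a Markov DAG is independent given all other vertices.

(2) The ends of a hidden edge are nonadjacent in $H$, so by (1) they have a common child $Z$ in $H$. By Lemma 2(2), $Z$ is a common child in $G$. By (T), no separator contains $Z$. ∎

A graph is *complete multipartite* if its vertices can be partitioned so that two vertices are adjacent exactly when they lie in different parts.

**Theorem 2.** *If every connected component of $\Gamma(P)$ is complete multipartite, then V5\* is sound for $P$. Positivity is not required.*

*Proof.* Let $H$ be a witness and $G$ admissible. Suppose that, for some vertex $Y$, the set $M$ of tails of hidden edges into $Y$ is nonempty.

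Since $H$ is Markov, the components of $\Gamma(P)$ are mutually independent. Vertices in different components are therefore separated by every set. By minimality, $M$ lies in the component of $Y$, and hence in the same part as $Y$. So all vertices of $M\cup\{Y\}$ have the same neighbourhood $N$ in $\Gamma(P)$. Put
$$N^+=N\cap ch_G(Y),\qquad N^-=N\setminus N^+ .$$
Then $pa_G(Y)=M\cup N^-$.

For $X\in M$, acyclicity makes every vertex of $N^+$ a child of $X$ in $G$. Lemma 2(2) therefore gives
$$ch_H(X)\cap ch_H(Y)=N^+\qquad(X\in M). \tag{1}$$
Fix a topological order of $H$, and let $U$ be the last vertex of $M\cup\{Y\}$. The children in $H$ of any vertex of $M\cup\{Y\}$ are the members of $N$ that follow it. These sets are nested, and $ch_H(U)$ is the smallest. By (1), $ch_H(U)=N^+$, so $pa_H(U)=N^-$ and
$$U\perp (M\cup\{Y\})\setminus\{U\}\mid N^- .$$
Take $X=U$ if $U\ne Y$, and any $X\in M$ otherwise. Weak union (Dawid, 1979) gives $X\perp Y\mid N^-\cup(M\setminus\{X\})$, contrary to minimality. ∎

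## 3 Counterexample distributions on four and five vertices

The examples use the DAGs in Table 1. In each row, the skeleton of $G_i$ is that of $H_i$ with the edge $A-B$ added.

**Table 1.** Admissible DAGs with a hidden edge, and their witnesses.

| $i$ | $G_i$ | $H_i$ |
|---|---|---|
| 1 | $A\to B\leftarrow D$; $\;A,B,D\to C$ | $A\to C\leftarrow B$; $\;B,C\to D$ |
| 2 | $G_1$ and $A\leftarrow T\to D$ | $H_1$ and $A\to T\leftarrow D$ |
| 3 | $A\to C\to D$; $\;A\to B\to D$ | $A\to C\to D\to B$ |

**Example 1.** Let $A,B,C,D$ be binary, with the following values of $144\,P(A,B,C,D)$.

| | $CD=00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $AB=00$ | 15 | 3 | 3 | 15 |
| $AB=01$ | 12 | 6 | 6 | 12 |
| $AB=10$ | 20 | 4 | 2 | 10 |
| $AB=11$ | 4 | 2 | 10 | 20 |

This distribution is positive, and
$$\mathscr I(P)=\{A\perp B,\quad A\perp D,\quad A\perp D\mid B,C\}. \tag{2}$$

Indeed, each of the pairs $(A,B)$ and $(A,D)$ is uniform. Also, $P(D=C\mid A,B,C)$ equals $5/6$ when $B=0$ and $2/3$ when $B=1$. Every other statement is excluded by an odds ratio different from one in Table 2.

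**Table 2.** Odds ratios in Example 1. The two variables outside the pair are $Z,W$, in alphabetical order.

| Pair | Marginal | $Z=1$ | $W=1$ | $Z=W=1$ |
|---|---|---|---|---|
| $A,B$ | 1 | 5/2 | 11/7 | 5/2 |
| $A,C$ | 7/5 | 5 | 5/3 | 5 |
| $A,D$ | 1 | 11/7 | 5/6 | 1 |
| $B,C$ | 14/5 | 10 | 28/25 | 4 |
| $B,D$ | 25/16 | 121/49 | 2/5 | 2/5 |
| $C,D$ | 323/35 | 10 | 4 | 4 |

By (2), $H_1$ is a witness. The DAG $G_1$ is Markov, because its only requirement is $A\perp D$. Its only hidden edge is $A\to B$. It is minimal since $A\not\perp B\mid D$. The only common neighbour of $A,B$ is their child $C$, and their only separator is empty, so (T) holds.

Thus $G_1$ is admissible, while V5\* declares $A,B$ definitely nonadjacent. **Both conjectures are false.**

For later use, $G_1$ and $H_1$ are the *only* admissible DAGs. An admissible DAG contains the four edges of $\Gamma(P)$. It cannot join $A$ to $D$, since one separator of this pair contains $C$ and the other does not, which would violate (T). It has $A\to C\leftarrow B$, by (T) if $A,B$ are adjacent and by Lemma 1(1) otherwise. Two cases remain.

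- If $C\to D$, acyclicity gives $B\to D$. Minimality and $A\perp B$ exclude an edge between $A$ and $B$. This is $H_1$.
- If $D\to C$, then $A,B$ must be adjacent, since otherwise the DAG would entail $A\perp(B,D)$. By Lemma 1(1) and (2), the separator of $A,D$ that omits $C$ also omits $B$, so $A\to B\leftarrow D$. This is $G_1$.

Example 1 uses the fact that $A\perp B$ and $A\perp D$ do not imply $A\perp(B,D)$. That implication holds for Gaussian distributions, but one more vertex gives a Gaussian counterexample.

**Example 2.** Let $A,B,N_1,N_2,N_3$ be independent standard Gaussian variables. Put $\kappa=1+\varepsilon^2+(\varepsilon+\varepsilon^2)^2$ and
$$C=\varepsilon(A+B)+N_1,\qquad D=\varepsilon(B+C)+N_2,\qquad T=\varepsilon A+\frac{\varepsilon}{\kappa}D+N_3 .$$
For every sufficiently small $\varepsilon>0$, the distribution of $(A,B,C,D,T)$ has witness $H_2$, and $G_2$ is admissible.

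By construction, $H_2$ is Markov. The density of $(A,D,T)$ is proportional to
$$\exp\Big\{-\tfrac12\Big[a^2+\frac{(d-\varepsilon^2a)^2}{\kappa}+\Big(t-\varepsilon a-\frac{\varepsilon d}{\kappa}\Big)^2\Big]\Big\}.$$
The terms in $ad$ cancel, so $A\perp D\mid T$. Together with $T\perp(B,C)\mid A,D$, this gives the factorisation along $G_2$.

The covariance matrix is $\Sigma=I+\varepsilon M+O(\varepsilon^2)$, where $M$ is the adjacency matrix of the skeleton of $H_2$. If $S$ contains $\nu$ common neighbours of $X,Y$ in that skeleton, the Schur complement formula gives
$$\operatorname{Cov}(X,Y\mid S)=\Sigma_{XY}-\nu\varepsilon^2+O(\varepsilon^3). \tag{3}$$
For each edge of $H_2$, this is $\varepsilon+O(\varepsilon^2)$ for every $S$. Hence $H_2$ is a witness. Since $\Sigma_{AB}=0$,
$$\operatorname{Cov}(A,B\mid S)=-\varepsilon^2+O(\varepsilon^3)\quad\text{if }C\in S,\qquad
\operatorname{Cov}(A,B\mid D)=-\frac{\varepsilon^2(\varepsilon+\varepsilon^2)}{\operatorname{Var}D}\ne0 . \tag{4}$$
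The first formula proves (T) for $G_2$, and the second proves minimality.

The example also meets the quantitative assumptions of Spirtes and Zhang (2014). Their $k$-triangle-faithfulness requires each partial correlation that (T) makes nonzero to be at least $k$ times the standardised edge coefficient, in absolute value. On the visible edges of $G_2$, both quantities are $\varepsilon+O(\varepsilon^2)$. On $A\to B$, by (4), the partial correlations have order $\varepsilon^2$ and the coefficient has order $\varepsilon^3$. So the requirement holds for any fixed $k<1$ once $\varepsilon$ is small. Their bounds on conditional variances and partial correlations also hold, since these tend to one and zero respectively. With consistent tests, an estimator that assigns zero to the pairs confirmed by V5\* is therefore not even pointwise consistent in this class.

The failure does not come from an independence along a single open path. To see this, note that $\Sigma_{AD}=\varepsilon^2$, $\Sigma_{BT}=\varepsilon^2+O(\varepsilon^3)$ and $\Sigma_{CT}=2\varepsilon^2+O(\varepsilon^3)$. Apart from the d-separations of $G_2$ and $H_2$, formulas (3) and (4) leave six conditional covariances undecided. All six are nonzero:

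- In $G_2$, write $B=\lambda A+\mu D+N$ with $\lambda\mu\neq0$ and $N$ independent of $(A,D,T)$. Then $\operatorname{Cov}(A,B\mid S)=\lambda\operatorname{Var}(A\mid S)$ for $S=\{T\}$ and $S=\{D,T\}$.
- $\operatorname{Cov}(A,D\mid B,T)=-\lambda\mu\operatorname{Var}(A\mid T)\operatorname{Var}(D\mid T)/\operatorname{Var}(B\mid T)$.
- $\operatorname{Cov}(A,D\mid C)=\varepsilon\operatorname{Cov}(A,B\mid C)$.
- $\operatorname{Cov}(B,T\mid S)=\varepsilon\operatorname{Cov}(A,B\mid S)$ for $S=\{D\}$ and $S=\{C,D\}$.

Thus the only statements of $\mathscr I(P)$ not entailed by $G_2$ are $A\perp B$ and $A\perp D\mid B,C$, and each has at least two open paths. If the single-path assumption in the arXiv version of Raskutti and Uhler (2018) is read as forbidding independence when exactly one path is open, it does not suffice for the conclusion about edge counts.

**Example 3.** Let $F,E_1,E_2,E_3$ be independent fair bits, and put
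$$A=(F,E_1),\qquad C=(F,E_1,E_2),\qquad D=(F,E_2,E_3),\qquad B=(F,E_3).$$
Then $H_3$ is a witness and $G_3$ is admissible.

This is a product of four factors, each of which copies one bit. Such factors violate the intersection property; see Liu (2025, Example 6) for the case of three variables. In both DAGs, each bit is held by exactly one vertex that has no parent holding it. Both are therefore Markov by Lemma 3. The bits $E_i$ put all edges of $H_3$ in $\Gamma(P)$. The DAG $G_3$ has no triangle, and it is minimal because $A\not\perp B$.

Here $A,B$ have no common neighbour, so positivity cannot be dropped from Theorem 1.

**Theorem 3.** *The least number of variables in a counterexample to Conjecture 1 is four, both for general and for positive binary distributions. For Gaussian distributions it is five.*

*Proof.* Examples 1 and 2 give the upper bounds. Every connected graph on at most three vertices is complete multipartite, so Theorem 2 gives the lower bound four.

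Suppose a Gaussian distribution on four variables has a witness $H$ and an admissible DAG $G$ with hidden edge $A\to B$. By Theorem 1, the pair has a common child $C$ in both DAGs, and no separator contains $C$. Let $D$ be the remaining vertex. The set $pa_G(B)\setminus\{A\}$ is $\emptyset$ or $\{D\}$. It is not a separator, so the other of these two sets is.

If $D\to B$ in $G$, then $A\perp B$. By (T), $D$ is not adjacent to $A$ in $G$. Both are then parentless, so $A\perp D$. Gaussianity gives $A\perp(B,D)$, and hence $A\perp B\mid D$, a contradiction.

Otherwise $A\perp B\mid D$ and $A\not\perp B$. So $H$ has a path from $A$ to $B$ without colliders. Its interior vertices are ancestors of $A$ or $B$, which excludes $C$. Hence $D$ is adjacent to both. In $G$ one has $B\to D$, and then $A\to D$ by acyclicity. The separator $\{D\}$ violates (T). ∎

## 4 General hidden edges in triangle-faithful causal DAGs

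The first general result shows that V5\* can deny almost all edges of the true graph.

**Theorem 4.** *For every $n\ge4$ there is a positive distribution on $n$ binary variables that has a witness with fewer than $3n/2$ edges and an admissible DAG with $\lfloor (n-2)^2/4\rfloor$ hidden edges.*

*Proof.* Put $\ell=\lceil (n-2)/2\rceil$ and $m=\lfloor (n-2)/2\rfloor$. The variables are $A=(A_1,\dots,A_\ell)$, $B=(B_1,\dots,B_m)$, $C$ and $D$, with values $\pm1$. Choose distinct points $s_1,\dots,s_m\in\{\pm1\}^\ell$, and let $\chi_j(a)$ be the indicator of $a=s_j$. For parameters in the box $|\tau_j|<2/3$, $|\gamma_j|<1/(2m)$, $|r|<1/2$, define
$$L(a,b)=\sum_j\tau_j\chi_j(a)b_j,\qquad g(b)=1+\sum_j\gamma_jb_j,$$
$$p(a,b,c,d)=2^{-n}\big(1+c\,g(b)L(a,b)\big)\Big(1+\frac{r\,c\,d}{g(b)}\Big). \tag{5}$$
This is a positive distribution. It factorises along the DAG $H$ with edges $A_i\to C$, $B_j\to C$, $B_j\to D$ and $C\to D$. There are $\ell+2m+1<3n/2$ such edges.

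At most one $\chi_j(a)$ is nonzero, so summing over $c$ gives
$$p(a,b,d)=2^{-(n-1)}\big(1+r\,d\,L(a,b)\big)=2^{-(\ell+1)}\prod_j\frac{1+r\tau_j\chi_j(a)\,d\,b_j}{2}. \tag{6}$$
Hence $P$ also factorises along the DAG $G$ with all edges $A_i\to B_j$ and $D\to B_j$, and with an edge from every other vertex to $C$. If every $r\tau_j$ is nonzero, the conditional distribution of $B_j$ in (6) depends on each $A_i$. The only common neighbour of $A_i,B_j$ in $G$ is their child $C$.

By Lemma 1, it remains to choose parameters for which the ends of each edge of $H$ have no separator, and no separator of $A_i,B_j$ contains $C$. This is a finite list of dependences. Each independence is the simultaneous vanishing of rational functions whose denominators do not vanish on the box. So a dependence that holds at one point of the box holds almost everywhere.

Table 3 supplies such a point for each pair $X,Y$ and each relevant conditioning set $S$. Parameters not listed are zero, and the first row may use any $j$. Assign the $A$-variables in $S$ their values in $s_j$, and put
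$$\pi=P(A=s_j\mid S),\qquad \pi(a_i)=P(A=s_j\mid S,A_i=a_i).$$
Then $\pi>0$, while $\pi(a_i)$ is positive for exactly one value of $a_i$.

**Table 3.** Parameter values that establish the required dependences.

| $X,Y$ | Sets $S$ | Nonzero parameters | $E[Y\mid X,S]$ |
|---|---|---|---|
| $A_i,C$ | all | $\tau_j,\gamma_j$ | $\tau_j\pi(a_i)\big(\gamma_j+b_j\mathbf 1\{B_j\in S\}\big)$ |
| $B_j,C$ | all | $\tau_j$ | $\tau_j\pi b_j$ |
| $C,D$ | all | $r$ | $rc$ |
| $B_j,D$ | $C\in S$ | $r,\gamma_j$ | $rc/(1+\gamma_jb_j)$ |
| $B_j,D$ | $C\notin S$ | $r,\tau_j$ | $r\tau_j\pi b_j$ |
| $A_i,B_j$ | $C\in S$ | $\tau_j$ | $\tau_j\pi(a_i)\,c$ |

The last column follows from (5) and (6). In every row it changes with the value of $X$. Almost every point of the box therefore makes $H$ a witness and $G$ admissible, with $\ell m$ hidden edges. ∎

Large in-degree is necessary here. By Theorem 1, if a positive distribution has a Markov DAG with $e$ edges and in-degree at most $d$, then every admissible DAG has at most $(d+1)e/2$ edges.

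The remaining proofs use two positive factors.

- An *edge factor* is a pair of fair bits that agree with probability $3/4$.
- A *collider factor* on $(X,X',Z)$ has independent fair bits $X,X'$ and $P(Z=1\mid X,X')=(1+X+X')/4$.

The only independence of the collider factor is $X\perp X'$. Its only admissible DAG is $X\to Z\leftarrow X'$. Indeed, Lemma 1(1) or (T) forces the collider, and minimality then excludes an edge between $X$ and $X'$.

A *paw* is a triangle with one pendant edge. It is the skeleton of $H_1$.

**Theorem 5.** *Let $\Gamma$ be an undirected graph. V5\* is sound for all finite-valued $P$ with $\Gamma(P)=\Gamma$ if and only if every connected component of $\Gamma$ is complete multipartite. If $\Gamma$ contains an induced paw, there is a positive counterexample with learned skeleton $\Gamma$.*

*Proof.* Sufficiency is Theorem 2. Suppose some component is not complete multipartite. Nonadjacency is then not transitive in that component, so it contains an edge and a vertex adjacent to neither end. A shortest path between them yields a vertex at distance exactly two from the edge, and a neighbour of that vertex at distance one. With the ends of the edge, these two vertices induce a paw or a path on four vertices (compare Olariu, 1988).

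Call this vertex set $V_0$. Place on it the distribution $P_0$ of Example 1 or Example 3, with admissible DAG $G_0$, witness $H_0$ and hidden edge $A\to B$. Order the other vertices arbitrarily after $V_0$. Extend $G_0$ and $H_0$ to DAGs $G$ and $H$ by directing the remaining edges of $\Gamma$ forwards. Let $P$ be the product of

- the distribution $P_0$;
- an edge factor on every edge of $\Gamma$;
- a collider factor on $(A,B,Z)$ for every common neighbour $Z\notin V_0$ of $A$ and $B$.

By Lemma 3, both DAGs are Markov. The edge factors give $\Gamma\subseteq\Gamma(P)$, and $H$ gives the reverse inclusion. So $H$ is a witness, and $A\to B$ is the only hidden edge of $G$.

If $S$ separates $A,B$ under $P$, then $S\cap V_0$ separates them under $P_0$. Since $pa_G(B)=pa_{G_0}(B)$, this proves minimality. It also proves (T) for common neighbours in $V_0$. A common neighbour outside $V_0$ is a common child, and its collider factor excludes it from every separator. Hence $G$ is admissible. In the case of the paw, all factors are positive. ∎

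One might still hope to replace the Markov pattern in V5\* by a better certificate, which confirms exactly the nonadjacencies shared by all admissible DAGs. The last theorem shows that this is unlikely to be possible. It needs one more lemma.

**Lemma 4.** *Let $P$ be a product of factors $P_i$ on sets $V_i$, any two of which share at most one vertex. Suppose that, in the graph obtained by making each $V_i$ complete, every triangle lies within one $V_i$. Then $\Gamma(P)=\bigcup_i\Gamma(P_i)$, and the admissible DAGs for $P$ are exactly the acyclic unions of admissible DAGs for the factors.*

*Proof.* By Lemma 3, a pair contained in no $V_i$ is separated by every set, so no minimal DAG joins it. A pair contained in $V_i$ lies in no other factor, and $S$ separates it exactly when $S\cap V_i$ does under $P_i$. This gives $\Gamma(P)$.

Now let $G$ be a DAG each of whose edges lies within some $V_i$. By Lemma 3, it is Markov exactly when all $G[V_i]$ are. For an edge within $V_i$, the condition of Lemma 1(2) is the same for $(G,P)$ and $(G[V_i],P_i)$. So is (T), because every triangle containing that edge lies in $V_i$. ∎

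**Theorem 6.** *Given a Bayesian network $(H,P)$ with explicit rational tables and two nonadjacent vertices, it is coNP-hard to decide whether they are nonadjacent in every admissible DAG. This holds under the promise that $H$ is a witness, $P$ is positive, every variable has at most 16 states, and $H$ has in-degree at most six.*

*Proof.* Satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences of each variable (Tovey, 1984). Let $\varphi$ be such a formula, with $m$ clauses. Unsatisfied clauses will be represented by directed cycles, as in Papadimitriou (1979).

A *switch* $s$ is a copy of Example 1 on new vertices $A_s,B_s,C_s,D_s$. It is *on* when oriented as $G_1$ and *off* when oriented as $H_1$. These are its only admissible DAGs. A *link* $X\Rightarrow Y$ consists of collider factors on $(X,X',Z)$ and $(Z,Z',Y)$, where $X',Z,Z'$ are new vertices. It forces the path $X\to Z\to Y$, and $X',Z'$ are sources.

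Take a switch $0$, a switch $(j,h)$ for the $h$th literal of clause $j$, and vertices $U_1,\dots,U_m,W_1,\dots,W_m$. Add the links
$$B_0\Rightarrow U_1\Rightarrow\cdots\Rightarrow U_m,\qquad W_1\Rightarrow\cdots\Rightarrow W_m\Rightarrow A_0,$$
$$U_j\Rightarrow C_{j,1},\qquad D_{j,1}\Rightarrow C_{j,2},\qquad D_{j,2}\Rightarrow C_{j,3},\qquad D_{j,3}\Rightarrow W_j\qquad(1\le j\le m).$$
Also add $B_s\Rightarrow A_{s'}$ for every ordered pair $s,s'$ of complementary literal occurrences. Let $P$ be the product of all these factors.

The switches are disjoint, each link has its own middle vertex, and the ends of a link share no factor. Lemma 4 therefore applies. The admissible DAGs are the switch settings that produce no directed cycle. We claim that a setting is acyclic exactly when

- **(a)** no two complementary occurrences are both on; and
- **(b)** if switch $0$ is on, every clause has an occurrence that is on.

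A failure of (a) gives the cycle $A_s\to B_s\Rightarrow A_{s'}\to B_{s'}\Rightarrow A_s$. A failure of (b) gives a cycle through $A_0\to B_0$ and the three edges $C_{j,h}\to D_{j,h}$ of one clause.

Conversely, suppose there is a cycle, and regard the links as edges. In a switch that is on, $D_s$ is a source and $C_s$ is a sink. The vertices $C_0,D_0$ lie on no cycle in either state. Delete all these vertices. No remaining edge enters $R=\{A_s,B_s:s\ne0\}$ from outside, so the cycle lies either inside or outside $R$.

Inside $R$, it alternates between edges $A_s\to B_s$ and links to complementary occurrences, so (a) fails. Outside $R$, every edge except $A_0\to B_0$ points forwards in the order
$$B_0,\ U_1,\dots,U_m,\ (C_{j,1},D_{j,1},\dots,C_{j,3},D_{j,3})_{j=1}^m,\ W_1,\dots,W_m,\ A_0 .$$
The cycle must then use $A_0\to B_0$ and pass through all three switches of a clause. Those switches are off, so (b) fails. This proves the claim.

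If $\varphi$ is satisfiable, turn on switch $0$ and the occurrences that are true under a satisfying assignment. Both conditions hold. Conversely, if they hold with switch $0$ on, the occurrences that are on are consistent and meet every clause. Hence some admissible DAG joins $A_0$ and $B_0$ if and only if $\varphi$ is satisfiable.

The setting with all switches off is acyclic, and its DAG $H$ is a witness by Lemma 4. Each vertex belongs to at most four factors and has at most six parents in $H$. Its table is a product of tables from those factors. Thus $(H,P)$ has the promised properties and can be constructed in polynomial time. ∎

Unless $\mathrm{NP}=\mathrm{coNP}$, no rule based on certificates of polynomial length, checkable in polynomial time, confirms exactly the entailed nonadjacencies. An independence oracle does not help, because Lemma 3 answers every query about these instances in polynomial time.

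## 5 Discussion

Under the Markov condition, minimality and triangle-faithfulness, one Markov pattern does not certify the learned skeleton. The failure occurs for positive binary distributions and within the linear Gaussian class for which VCSGS was analysed. For unrestricted finite state spaces, the safe skeletons are exactly the disjoint unions of complete multipartite graphs.

For positive distributions, an error can occur only between the ends of a marked collider. Step V5† can therefore be added to VCSGS, and it confirms the other nonadjacencies after a single Markov pattern has been found. By Theorem 6, deciding all remaining pairs is coNP-hard.

The counterexamples in Theorem 5 may use more than two states, and those for skeletons without an induced paw are not positive. The corresponding classifications of safe skeletons for positive, binary and Gaussian distributions are not determined here.
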